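# ON THE CONVERGENCE OF THE UNDAMPED BFGS ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the BFGS iteration for $f(x)=b$ in $R^n$, with full steps and no safeguard, converges from every starting point and every positive definite starting matrix, provided that $f$ differs from a symmetric positive definite linear map by a map with relative Lipschitz constant at most $2/5$. The map $f$ need not be smooth or a gradient. The sharp constant for Newton's method is only $1/3$; the best constant for BFGS is shown to lie between $2/5$ and $1/2$. If $f$ is also a gradient and $n\ge2$, then for almost every $b$ and all starting data the $k$-th error is at most $k^{-(1-o(1))k/n}$. In this statement the exponent $1/n$ is sharp. With a Wolfe line search which tries the full step first, the same rate holds for every convex function with a locally Lipschitz gradient and almost every $b$ in the range of the gradient.

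## 1. Introduction and preliminaries

The BFGS process for the equation $f(x)=b$, $f:R^n\to R^n$, is
$$
x_{k+1}=x_k-\alpha_kB_k^{-1}g_k,\qquad
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1}
$$
Here $g_k=f(x_k)-b$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\alpha_k>0$, and $B_0$ is symmetric positive definite. The process stops if $g_k=0$. We call it *undamped* if all $\alpha_k=1$.

Veselić [15] proved that the undamped Newton process converges globally for $f=DV$ with $V$ uniformly convex, if any two Hessians of $V$ are comparable within a fixed factor less than $2$. No continuity of the Hessian is needed. One of his applications is the diagonally dominant case, which we write for a general $f$ as
$$
\|A^{-1/2}(f(x)-f(x'))-A^{1/2}(x-x')\|\le\delta\,\|A^{1/2}(x-x')\|\quad\text{for all }x,x',\tag{2}
$$
with a fixed symmetric positive definite $A$. If $f=DV$ and $A_0\le D^2V\le KA_0$ in the sense of distributions, with $A_0$ positive definite, then (2) holds with
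$$
A=\frac{K+1}{2}A_0,\qquad\delta=\frac{K-1}{K+1}.
$$
In this class Newton's process converges for $\delta<1/3$, that is, $K<2$, and it can cycle for any $\delta>1/3$ ([15], Examples 2.2 and 2.3).

We ask whether such a criterion can be had without evaluating derivatives, and how fast the convergence is when the Hessian is merely bounded.

For undamped BFGS the classical results are local in both $x_0$ and $B_0$ [1], or concern quadratic functions [12]. The standard global results control the step length, by a line search [3], [10], [11] or by a damping formula [16]. We show that under (2) with $\delta\le2/5$ no such control is needed. Thus undamped BFGS converges globally on a class of problems on which undamped Newton does not. The starting matrix need have no relation to $A$, and the Jacobian need not be symmetric. The assertion fails for $\delta=1/2$; we do not determine the best constant.

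The explicit superlinear rates in [10], [14] use Lipschitz-type conditions on the Hessian. Superlinear convergence is also known under differentiability conditions at the solution alone; see Griewank [9] and, for Broyden's method, Qi [13]. For convex functions with a locally Lipschitz gradient we find the exact exponent in the rate which is valid for almost every $b$ and all starting data (Theorems 3.1 and 3.3). For $n\ge2$ the accuracy $\varepsilon$ is reached within
$$
(n+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}
$$
steps, either undamped under our criterion or with a Wolfe line search, and the factor $n$ cannot be lowered. For sums of functions of at most $d\ge2$ linear forms the factor is $d$.

We use the trace and determinant technique of Powell [11] and of Byrd and Nocedal [3]. To obtain the exact exponent we follow, in addition, the characteristic polynomial of $B_k$ at a complex point close to $1$. Its decrease is a quantitative form of Fletcher's monotonicity of the eigenvalues [8].

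The process (1) is invariant under $x\mapsto Tx$, $g\mapsto T^{-T}g$, $B\mapsto T^{-T}BT^{-1}$. It preserves positive definiteness as long as $y_k^Ts_k>0$. Omitting the index $k$ we set
$$
u=\frac{s}{\|s\|},\quad v=Bu,\quad \bar y=\frac{y}{\|s\|},\quad
q=u^Tv,\quad m=u^T\bar y,\quad P=\frac{\|v\|^2}{q},\quad M=\frac{\|\bar y\|^2}{m}.
$$
Then $q\le P$, and the well-known identities (see [3]) read
$$
\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=M-P,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac mq.\tag{3}
$$
The update itself is
$$
B_{k+1}-B_k=\Phi(\bar y)-\Phi(v),\qquad \Phi(w)=\frac{ww^T}{u^Tw},\tag{4}
$$
and for a full step we have
$$
g_k=-\|s\|\,v,\qquad g_{k+1}=\|s\|\,(\bar y-v).\tag{5}
$$

## 2. Global convergence for a general equation $f(x)=b$

By the invariance we may take $A=I$ in (2). Set
$$
\Psi(B)=\sum_{\lambda}\Big(\frac56\lambda-1-\ln\frac{5\lambda}6\Big)\ge0,
$$
where $\lambda$ runs over the eigenvalues of $B$, with multiplicity.

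**Theorem 2.1.** *Let $f$ satisfy (2) with $\delta\le2/5$. Then for every $b$, every $x_0$ and every symmetric positive definite $B_0$ the undamped process (1) is well defined and converges to the unique solution $x^*$ of $f(x)=b$. In coordinates with $A=I$,*
$$
\frac35\|x_k-x^*\|\le\|g_k\|\le\|g_0\|\exp\Big(\frac52\Psi(B_0)-\frac{k}{100}\Big).\tag{6}
$$

*Proof.* The contraction principle gives the unique solution, and (2) gives the first inequality in (6). Moreover
$$
\|\bar y-u\|\le\frac25,\qquad\text{hence}\qquad \frac35\le m\le\frac75,\tag{7}
$$
so all $B_k$ are positive definite. We will show that $\ln\|g_k\|^2+5\Psi(B_k)$ decreases by at least $1/50$ in every step with $g_{k+1}\ne0$. This implies (6).

By (3) and (5) the increment of this quantity is
$$
\Delta=\ln\frac{\|v-\bar y\|^2}{\|v\|^2}+\frac{25}6(M-P)-5\ln\frac mq .
$$
Put $w=(v-\bar y)/\|v-\bar y\|$ and $t=w^Tu\in[-1,1]$. We use $\|v\|\ge q$ and the tangent inequality $\ln r^2\le\frac52r-2-2\ln\frac54$ with $r=w^T(v-\bar y)$. This separates the two vectors:
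$$
\Delta\le-2-2\ln\frac54+\Delta_1+\Delta_2,\tag{8}
$$
$$
\Delta_1=\frac52w^Tv-\frac{25}6P+3\ln q,\qquad
\Delta_2=\frac{25}6M-5\ln m-\frac52w^T\bar y .
$$

Write $v=q(u+\xi)$ with $\xi\perp u$. Then $P=q(1+\|\xi\|^2)$ and
$$
\frac52w^T\xi-\frac{25}6\|\xi\|^2\le\frac38(1-t^2).
$$
Inserting this and then maximizing over $q$ we obtain
$$
\Delta_1\le3\ln q-q\,\frac{(7-3t)(13-3t)}{24}\le3\ln\frac{72}{(7-3t)(13-3t)}-3.\tag{9}
$$

Next, (7) gives $M\le2-21/(25m)$. Therefore
$$
\Delta_2+\frac52t\le Y(m)-\frac52w^T(\bar y-u),\qquad Y(m)=\frac{25}3-\frac7{2m}-5\ln m .
$$
Since $Y''(m)=(5m-7)/m^3$, the function $Y$ is concave on $[3/5,7/5]$. Its maximum is at $m=7/10$, so
$$
\Delta_2+\frac52t\le\frac{10}3+5\ln\frac{10}7+1<6.117 .
$$
The tangent at $m=1$ gives $Y(m)\le\frac{29}6-\frac32u^T(\bar y-u)$. Together with $\sqrt X\le\frac4{15}X+\frac{15}{16}$ this yields a second bound,
$$
\Delta_2+\frac52t\le\frac{29}6+\frac25\Big\|\frac32u+\frac52w\Big\|
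=\frac{29}6+\frac25\sqrt{\frac{17+15t}2}\le6.115+\frac45t .
$$

These two bounds, (8), (9) and $2\ln\frac54>0.446$ imply
$$
\Delta\le R(t):=0.671+3\ln\frac{72}{(7-3t)(13-3t)}-\frac52t+\frac45\min\{t,0\}.
$$
The function $R$ is convex on each of the intervals $[-1,0]$ and $[0,1]$, and
$$
R(-1)=2.371+3\ln\frac9{20}<-0.024,
$$
$$
R(0)=0.671+3\ln\frac{72}{91}<-0.031,\qquad
R(1)=-1.829+3\ln\frac95<-0.065 .
$$
Hence $\Delta<-1/50$. Q.E.D.

**Remark 2.1.** The theorem holds in any real Hilbert space, if $A$ is bounded and uniformly positive definite and $B_0=\frac65A$. Indeed, for $A=I$ every $B_k-\frac65I$ has finite rank, so $\Psi(B_k)$ is a finite sum and (3) may be applied on a finite dimensional invariant subspace. In this case $\|g_k\|\le e^{-k/100}\|g_0\|$.

**Example 2.1.** Consider the variational problem from [15],
$$
V(w)=\int_0^1\Big(\frac12w'(t)^2+F(w(t))\Big)dt,\qquad w(0)=w(1)=0,
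$$
with the scalar product $\int w_1'w_2'\,dt$. Let $F'$ be Lipschitz with $0\le F''\le\frac43\pi^2$ almost everywhere. By the inequality $\pi^2\int w^2\le\int w'^2$, the gradient of $V$ satisfies (2) with $A=\frac53I$ and $\delta=2/5$. So the undamped process with $B_0=2I$ converges from every start.

The next two examples limit the possible improvements of the constant.

**Example 2.2.** In $R^2$ take $b=0$ and
$$
f(x)=\frac14\begin{bmatrix}3&\sqrt3\\-\sqrt3&3\end{bmatrix}x,\qquad
x_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad
B_0=\begin{bmatrix}3/2&0\\0&1/2\end{bmatrix}.
$$
Then (2) holds with $A=I$, $\delta=1/2$. One full step gives
$$
x_1=\frac12\begin{bmatrix}1\\ \sqrt3\end{bmatrix}=Qx_0,\qquad
B_1=\frac14\begin{bmatrix}3&\sqrt3\\ \sqrt3&5\end{bmatrix}=QB_0Q^T,
$$
where $Q$ is the rotation by $\pi/3$. Since $f$ commutes with $Q$, the iterates run around a regular hexagon forever. (A six-point cycle for BFGS on a non-convex function was given by Dai [4].)

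**Example 2.3.** For gradients the theorem covers $K\le7/3$, and it fails for $K=3+\sqrt5$. Let $f(x)=Kx$ on $[-1,1]$, continued with slope $1$ outside, and take $b=0$, $x_0=B_0=1$. Then $x_1=1-K$ and $B_1=(3K-2)/K$. From $K^2-6K+4=0$ we get $x_2=-1$, $B_2=1$, so the process has period four. This is the known cycle of the secant method, cf. [2].

## 3. The rate of convergence for a convex function $V$

Now let $f=DV$, where $V$ is convex on $R^n$ and is a finite sum
$$
V(x)=\sum_\mu V_\mu(T_\mu x).\tag{10}
$$
Here each $T_\mu$ is a linear map onto a space of dimension at most $d$, where $d\ge2$, and each $DV_\mu$ is locally Lipschitz. Every convex function with a locally Lipschitz gradient has this form with $d=\max\{n,2\}$.

By the *Wolfe process* we mean (1) with step lengths such that, for $W(x)=V(x)-b^Tx$,
$$
W(x_{k+1})\le W(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\tag{11}
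$$
and with $\alpha_k=1$ whenever this choice satisfies (11). The constants $0<c_1<1/2$ and $c_1<c_2<1$ are fixed.

**Theorem 3.1.** *Let $V$ be convex and of the form (10). For almost every $b$ in the range of $f=DV$ the solution $x^*$ is unique, and*
$$
\limsup_{k\to\infty}\frac{\ln\|x_k-x^*\|}{k\ln k}\le-\frac1d\tag{12}
$$
*holds for every non-terminating run, with any $x_0$ and $B_0$, of*

(a) *the undamped process, if $f$ satisfies (2) with $\delta\le2/5$;*

(b) *the Wolfe process.*

We need a quantitative form of Rademacher's theorem. Call a point $z$ *$p$-regular* if $f$ is differentiable at $z$ and there are symmetric matrices $A_j\to Df(z)$ such that
$$
\sum_{j\ge0}\|A_{j+1}-A_j\|^2<\infty,\qquad\sum_{j\ge0}\beta_j^p<\infty,\tag{13}
$$
where
$$
\beta_j=2^j\max_{\|h\|\le2^{-j}}\|f(z+h)-f(z)-A_jh\|.
$$
Estimates of the following kind go back to Dorronsoro [6]. We include a proof of the version we use.

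**Lemma 3.2.** *If $V$ has the form (10) and $p>d$, then almost every point is $p$-regular.*

*Proof.* Regularity is preserved by sums and, after a shift of the index $j$, by composing the potential with a linear map. The preimage of a null set under $T_\mu$ is a null set. So it suffices to treat one function of $n\le d$ variables. Multiplying it by a cut-off function we may assume that $f$ is Lipschitz with compact support.

Let $\varphi$ be an even mollifier and set
$$
f_j=f*2^{jn}\varphi(2^j\cdot),\qquad w_j=f_{j+1}-f_j,\qquad A_j=Df_j(z).
$$
Then $A_j\to Df(z)$ almost everywhere. The functions $2^jw_j$, $Dw_j$ and $2^{-j}D^2f_j$ are uniformly bounded. Their Fourier transforms are bounded by $C\min\{t,1/t\}\|\xi\|\,\|\hat f(\xi)\|$ with $t=2^{-j}\|\xi\|$. By Plancherel's theorem the squares of their $L^2$ norms are summable over $j$. This proves the first assertion in (13) for almost every $z$. Since $p>2$, it also shows that
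$$
a_j=\|2^jw_j\|_{L^p}+\|Dw_j\|_{L^p}+\|2^{-j}D^2f_j\|_{L^p}
$$
satisfies $\sum a_j^p<\infty$.

Let $U$ be the ball of radius $2^{-j}$ about $z$. From $f=f_j+\sum_{l\ge j}w_l$ we get
$$
\beta_j(z)\le\operatorname{osc}_UDf_j+2^{j+1}\sum_{l\ge j}\sup_U\|w_l\|.
$$
For $p>n$, Morrey's inequality [7] on a ball $U'$ of radius $r$ states
$$
\operatorname{osc}_{U'}w\le Cr^{1-n/p}\|Dw\|_{L^p(U')},
$$
and hence
$$
\sup_{U'}\|w\|\le Cr^{-n/p}\big(\|w\|_{L^p(U')}+r\|Dw\|_{L^p(U')}\big).
$$
Apply the first form to $Df_j$ on $U$. Apply the second to $w_l$ on the balls of radius $2^{-l}$ centred in $U$, all of which lie in the double of $U$. Taking the $L^p$ norm with respect to $z$ gives
$$
\|\beta_j\|_{L^p}\le C\sum_{l\ge j}2^{-(l-j)(1-n/p)}a_l .
$$
By Young's inequality for sequences, $\sum_j\|\beta_j\|_{L^p}^p<\infty$. Q.E.D.

*Proof of Theorem 3.1.* Let $Z$ be the set of points which are $p$-regular for all rational $p>d$ and at which $Df$ is non-singular. By Lemma 3.2 and the area formula [7], $f(R^n\setminus Z)$ is a null set. So let $b=f(x^*)$ with $x^*\in Z$. Then $Df(x^*)$ is positive definite. Hence $x^*$ is the only minimum point of the convex function $W$, and the level sets of $W$ are compact.

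After subtracting an affine function from $V$ and changing coordinates we have $x^*=0$, $b=0$ and
$$
f(x)=x+o(\|x\|),\qquad V(x)=\tfrac12\|x\|^2+o(\|x\|^2).\tag{14}
$$
In both cases the iterates stay in a compact convex set. On it $\|f(x)\|$ and $V(x)^{1/2}$ are comparable to $\|x\|$. Convexity and the Lipschitz property give $m_i\le M_i\le C$, so $\operatorname{tr}B_k=O(k)$ by (3). Here and below the positive constants $c,C$ may depend on the run.

*Step 1. Most steps are close to Newton steps.* Following [3], put
$$
\gamma_i=P_i-1-\ln q_i,\qquad\nu_i=M_i-1-\ln m_i,\qquad\Gamma_k=\sum_{i<k}\gamma_i .
$$
Since $\gamma=(P-1-\ln P)+\ln(P/q)$, we have $\gamma\ge0$, $P/q\le e^\gamma$ and $P+1/q\le Ce^\gamma$. Also $\|v-u\|^2=qP-2q+1\to0$ as $\gamma\to0$. The quantity $\operatorname{tr}B_i-\ln\det B_i$ is positive and has the increment $\nu_i-\gamma_i$. Thus
$$
\Gamma_k\le C+\sum_{i<k}\nu_i.\tag{15}
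$$
We claim that
$$
\nu_i\le C+\frac{\gamma_i}2,\qquad ce^{-\gamma_i}\le\frac{\|s_i\|}{\|g_i\|}\le Ce^{\gamma_i},\qquad x_i\to0.\tag{16}
$$
In case (a) this follows from $m_i\ge c$, from $\|g_i\|/\|s_i\|=\sqrt{q_iP_i}$ and from Theorem 2.1.

In case (b) the decrease of $V$ gives $\|s_i\|\le C\|g_i\|$. The cosine of the angle between $s_i$ and $-g_i$ is $\sqrt{q_i/P_i}\ge e^{-\gamma_i/2}$, so the second condition in (11) gives $m_i\|s_i\|\ge ce^{-\gamma_i/2}\|g_i\|$. This proves the first two claims, and (15) yields $\Gamma_k=O(k)$. The first condition in (11) now gives $V(x_{i+1})\le(1-ce^{-\gamma_i})V(x_i)$. Since $\sum e^{-\gamma_i}=\infty$, we obtain $x_i\to0$.

By (14) and (16), $\|\bar y_i-u_i\|=o(e^{\gamma_i})$. Hence $\nu_i\to0$ along any subsequence on which $\gamma_i$ is bounded. With (16) this gives $\nu_i\le\frac34\gamma_i+o(1)$, and (15) improves to
$$
\Gamma_k=o(k).\tag{17}
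$$

Along a subsequence with $\gamma_i\to0$ we have $B_i^{-1}g_i=x_i+o(\|x_i\|)$. By (14) the full step then eventually satisfies (11) and gives $\|g_{i+1}\|=o(\|g_i\|)$; this is the argument of Dennis and Moré [5]. So there are $i_0$ and $\bar\gamma>0$ such that
$$
\alpha_i=1,\quad\|g_{i+1}\|\le e^{-1}\|g_i\|\qquad\text{if }i\ge i_0,\ \gamma_i\le\bar\gamma.\tag{18}
$$
Using (16) for the other steps we get
$$
\ln\frac{\|g_{i+1}\|}{\|g_i\|}\le C\gamma_i-1,\qquad i\ge i_0.\tag{19}
$$

*Step 2. Blocks on which $f$ is almost linear.* Fix a rational $p>d$ and $a,\eta>0$ with $a+3\eta<1/p$. We will prove
$$
\ln\|g_k\|\le-(a-o(1))\,k\ln k,\tag{20}
$$
which implies (12). We need only consider large $k$ with $\|g_k\|\ge k^{-k}$. Set
$$
\tau=k^{-a},\qquad\varepsilon=k^{-a-3\eta},
$$
and consider the steps with $\sqrt k\le i<k$. From now on the symbols $o$ and $O$ refer to $k\to\infty$ and are uniform in $i$.

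The residuals need not decrease, so we introduce $r_i=\max_{l\ge i}\|g_l\|$. An *excursion* is a maximal interval $[i',l)$ of indices with $\|g_i\|<r_i$. Its *depth* is the maximum of $\ln(r_i/\|g_i\|)$ on it. On an excursion $r_i=\|g_l\|$. Summing (19) from $i$ to $l-1$ shows that both its length and its depth are at most $C\sum_{i'\le i<l}\gamma_i$. By (17), the excursions meeting our range therefore end before $2k$ and have total length $o(k)$. Only $o(k/\ln k)$ of them are deeper than $\eta\ln k$. With (17) and (18) it also follows that
$$
r_{i+1}\le r_i/2\quad\text{for all but }o(k)\text{ steps}.\tag{21}
$$

Choose $C_0$ with $\|x_i\|\le C_0\|g_i\|$, and let $j_i$ be the largest integer with $2^{-j_i}\ge C_0r_i$. Then $x_i$ and $x_{i+1}$ lie in the ball of radius $2^{-j_i}$. The $j_i$ are non-decreasing, tend to infinity, and are at most $J=O(k\ln k)$. We discard the steps

* with $\gamma_i>\eta\ln k$;
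* in excursions deeper than $\eta\ln k$;
* with $\beta_{j_i}>\varepsilon$.

By (13) only $O(\varepsilon^{-p})=o(k/\ln k)$ values of $j$ have $\beta_j>\varepsilon$. The steps with a given value of $j_i$ form an interval, and only the last of them can satisfy $r_{i+1}\le r_i/2$. By (17) and (21) we have thus discarded $o(k)$ steps, which form $o(k/\ln k)$ intervals.

By (13) and the Cauchy–Schwarz inequality, $\sum_{j<J}\|A_{j+1}-A_j\|=O(\sqrt J)$. So $[0,J]$ can be cut into $O(\sqrt J/\varepsilon)$ intervals, on each of which $A_j$ stays within $\varepsilon$ of one symmetric matrix $A$. This number is $o(k/\ln k)$, because $a+3\eta<1/2$.

Consequently the remaining steps split into $o(k/\ln k)$ *blocks* of consecutive steps. Each block has its own matrix $A=I+o(1)$, and on it $\|y_i-As_i\|\le C\varepsilon r_i\le C\varepsilon k^{2\eta}\|s_i\|$. That is,
$$
\|\bar y_i-Au_i\|=o(\tau).\tag{22}
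$$

*Step 3. The characteristic polynomial.* On a block put
$$
\zeta=1+\tau\sqrt{-1},\qquad\Theta(B)=\ln|\det(B-\zeta A)|.
$$
Fix a step and omit its index. Let $Bw_l=\lambda_lAw_l$ with $A$-orthonormal vectors $w_l$, and write $u=\sum\sigma_lw_l$. The weights $\pi_l=\lambda_l\sigma_l^2/q$ have sum $1$. For the update $\tilde B=B-\Phi(v)+\Phi(Au)$, which belongs to the linear map $A$, we have
$$
\frac{\det(\tilde B-\zeta A)}{\det(B-\zeta A)}=\sum_l\pi_l\frac{1-\zeta}{\lambda_l-\zeta}.\tag{23}
$$
To check this we may take $A=I$. Subtracting the rank one matrix $\Phi(v)$ multiplies the determinant by
$$
1-\sum_l\pi_l\frac{\lambda_l}{\lambda_l-\zeta}=\sum_l\pi_l\frac{-\zeta}{\lambda_l-\zeta}.
$$
The matrix $B-\Phi(v)$ annihilates $u$. Adding $uu^T$ moves this eigenvalue from $0$ to $1$, which gives the further factor $(1-\zeta)/(-\zeta)$. This proves (23).

Define $\omega_i\ge0$ by
$$
e^{-\omega_i}=\sum_l\pi_l\frac{\tau}{\sqrt{\tau^2+(\lambda_l-1)^2}}.\tag{24}
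$$
Then $\Theta(\tilde B)\le\Theta(B_i)-\omega_i$. By (4) and (22), $\|B_{i+1}-\tilde B\|=o(\tau)$, whereas $\|(\tilde B-\zeta A)^{-1}\|\le C/\tau$. Hence
$$
\Theta(B_{i+1})\le\Theta(B_i)-\omega_i+o(1).
$$
Since $\tau\le|\lambda_l-\zeta|\le Ck$, the function $\Theta$ is $O(\ln k)$ at both ends of a block. Summing over all blocks we find
$$
\sum\omega_i=o(k).\tag{25}
$$

*Step 4. Two consecutive steps.* By (17) and (25), for all but $o(k)$ indices $i$ the steps $i$ and $i+1$ lie in the same block, and both have $\gamma=o(1)$ and $\omega=o(1)$. By (18) both are full steps.

For either of them let $u'$ be the part of $u=\sum\sigma_lw_l$ with $|\lambda_l-1|\le\tau$. By (24) these terms carry the weight $\sum\pi_l=1-o(1)$. Since both $q$ and $\sum_l\sigma_l^2=u^TAu$ are $1+o(1)$, we obtain
$$
u'=u+o(1),\qquad\|(B-A)u'\|\le C\tau .
$$
Set $E=B_{i+1}-B_i$ and $\rho=\|g_{i+1}\|/\|s_i\|$. Writing $E=(B_{i+1}-A)-(B_i-A)$ we see that
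$$
|(u_{i+1}')^TEu_i'|\le C\tau .
$$
On the other hand, (4) and (5) give $\|E\|\le C\rho$ and $Eu_i=g_{i+1}/\|s_i\|$, while $u_{i+1}=-g_{i+1}/\|g_{i+1}\|+o(1)$. Therefore
$$
(u_{i+1}')^TEu_i'=u_{i+1}^TEu_i+o(\rho)=-(1+o(1))\rho .
$$
Thus $\rho\le C\tau$, and so $\|g_{i+1}\|\le C\tau\|g_i\|$ for $k-o(k)$ steps. By (17) and (19) the other steps together increase $\ln\|g_i\|$ by at most $o(k)$. This proves (20). Q.E.D.

The dependence on $d$ entered through Morrey's inequality. It cannot be removed: a suitable starting point makes every iterate fall into one of the small balls on which $f$ deviates from a linear map.

**Theorem 3.3.** *Let $2\le d\le n$, $0<\delta\le2/5$ and the constants in (11) be given. There is a convex $V$ of the form (10), whose gradient satisfies (2) with $A=I$, and a set of $b$ of positive measure with the following property. For each such $b$ there is an $x_0$ for which the undamped process with $B_0=I$ satisfies (11) at every step and*
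$$
\lim_{k\to\infty}\frac{\ln\|x_k-x^*\|}{k\ln k}=-\frac1d .
$$

*Proof.* We may assume $d=n$. Otherwise add half the squared norm of the remaining variables and start these at their exact values.

For $k\ge k_0$ set
$$
\rho_k=k^{-1/n}(\ln k)^{-3},\qquad R_{k_0}=1,\qquad R_{k+1}=\rho_kR_k,\qquad t_k=R_{k+1}\ln k .
$$
In this proof $o(1)$ denotes quantities which are uniformly small when $k_0$ is large.

The *balls of level $k$* are the closed balls of radius $t_k$ about the points of the lattice $\mathcal L_k=(R_k/\ln k)\mathbb Z^n$. They are pairwise disjoint. We keep those which meet no ball of a lower level. Let $\chi$ be smooth, supported in the open unit ball, and equal to $\|x\|^2/2$ for $\|x\|\le1/2$. Define
$$
V(x)=\frac12\|x\|^2+\kappa\sum t_k^2\,\chi\Big(\frac{x-z}{t_k}\Big),
$$
where the sum runs over the kept balls, with level $k$ and centre $z$. The terms have disjoint supports, and the series and its gradient converge uniformly. So (2) holds if we fix $\kappa>0$ with $\kappa\sup\|D^2\chi\|\le\delta$.

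The points of the unit cube within distance $2t_k$ of $\mathcal L_k$ have measure $O(1/(k\ln^nk))$, which is summable. For large $k_0$ the points $b$ with $\operatorname{dist}(b,\mathcal L_k)>2t_k$ for all $k$ thus form a set of positive measure. Fix such a $b$. Then $x^*=b$; we move the origin there and denote the residual by $g(x)$.

Any ball of level $k$ with centre $\|z\|\le2R_k$ has been kept, because the balls of lower levels have distance at least $t_{k-1}>3R_k$ from the origin. For such a ball
$$
g(x)=x+\kappa(x-z),\qquad\|x-z\|\le t_k/2.\tag{26}
$$

Take a periodic sequence $\iota_k\in\{1,\dots,n\}$ in which every ordered pair occurs as $(\iota_k,\iota_{k+1})$. Given a sign $\sigma_k$, let $z_k$ be a centre of level $k$ nearest to $\sigma_kR_ke_{\iota_k}$, where $e_1,\dots,e_n$ is the standard basis. Let $D_k$ be the closed ball of radius $t_k/2$ about $z_k$. On $D_k$ both $x$ and $g(x)$ equal $R_k(\sigma_ke_{\iota_k}+o(1))$.

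We construct inductively the signs and symmetric matrix functions $\mathcal B_k$ on $D_k$ such that
$$
\operatorname{Lip}\mathcal B_k\le\frac{\sqrt{\rho_k}}{R_k},\qquad
\text{all entries of }\ \frac{\mathcal B_k(z_k)-I}{\rho_k}\ \text{ lie in }[-3,3].\tag{27}
$$
We start with $\sigma_{k_0}=1$ and $\mathcal B_{k_0}=I$. Note that by (27) the oscillation of $\mathcal B_k$ on $D_k$ is $o(\rho_k)$.

By (26), the full step from $x\in D_k$ with the matrix $\mathcal B_k(x)$ leads to
$$
x'=-\kappa(x-z_k)+h(x),\qquad h(x)=(I-\mathcal B_k(x)^{-1})g(x).
$$
By (27), $\|h\|=o(t_k)$ and $\operatorname{Lip}h=o(1)$. For either choice of $\sigma_{k+1}$, every $x'\in D_{k+1}$ has norm $o(t_k)$. Hence $x\mapsto z_k+(h(x)-x')/\kappa$ is a contraction of $D_k$ into itself. Its fixed point $x=S_k(x')$ is the point from which the step leads to $x'$, and $\operatorname{Lip}S_k\le2/\kappa$.

Let $\mathcal B_{k+1}(x')$ be the BFGS update of $\mathcal B_k(x)$ for this step. The update is a smooth function of $(B,s/R_k,y/R_k)$ near $(I,-\sigma_ke_{\iota_k},-\sigma_ke_{\iota_k})$. Therefore
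$$
\operatorname{Lip}\mathcal B_{k+1}\le\frac C{R_k}\le\frac{\sqrt{\rho_{k+1}}}{R_{k+1}} .
$$
Linearizing $\Phi$ at $u$ in (4) and using (5) we obtain
$$
\mathcal B_{k+1}(x')-\mathcal B_k(x)=wu^T+uw^T-(u^Tw)uu^T+o(\rho_k),
$$
$$
u=-\sigma_ke_{\iota_k}+o(1),\qquad w=\frac{g(x')}{\|s\|}=\rho_k(\sigma_{k+1}e_{\iota_{k+1}}+o(1)).
$$
Since $\rho_{k+1}/\rho_k=1+o(1)$, the normalized entry in (27) at the position $(\iota_k,\iota_{k+1})$, and its transpose, change by $-\sigma_k\sigma_{k+1}+o(1)$. All other entries change by $o(1)$.

Choose $\sigma_{k+1}$ so that this change is opposite in sign to the entry, or arbitrarily if the entry vanishes. Then the new entry has modulus at most $2+o(1)$. Every entry is corrected in this way at least once per period, so none can exceed $3$. This completes the induction.

The compact sets $S_{k_0}\circ\cdots\circ S_k(D_{k+1})$ are non-empty and nested. Let $x_0$ be a common point. The undamped process from $(x_0,I)$ satisfies $x_i\in D_{k_0+i}$ for all $i$, and $\ln R_k\sim-\frac1nk\ln k$ gives the asserted limit.

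Finally, $W(x)=\mathrm{const}+\frac12\|x\|^2+O(t_k^2)$ on $D_k$. Hence
$$
W(x_{i+1})-W(x_i)=\big(\tfrac12+o(1)\big)g_i^Ts_i,\qquad g_{i+1}^Ts_i=o(1)\,g_i^Ts_i,
$$
and (11) holds for large $k_0$. Q.E.D.

Two questions about the undamped process remain open. The first is whether Theorem 2.1 holds for all $\delta<1/2$, which would make the hexagon of Example 2.2 extremal. The second concerns the pairwise condition $D^2V(x)\le K'D^2V(x')$ of [15]. It implies our two-sided bound with $K=K'^2$, so Theorem 2.1 covers $K'\le\sqrt{7/3}$. We do not know whether undamped BFGS converges in the whole range $K'<2$.
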